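# On the price of removing design bias and its relation to Basu's elephants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weights that reduce bias tend to make an estimate hinge on a few observations. We show that this conflict is unavoidable and quantify it for population means and kernel-weighted means in random-design regression. The responses are bounded and the regression function is $\beta$-Hölder in $d$ variables. The design density is bounded above and below, need not be smooth, and is known up to a relative error $\varepsilon$. If the variance of an estimator, or the influence of any single response on it, is at most $\Lambda$ times the usual size, then its worst-case bias is at least of order

$$n^{-s}\max_{L\ge 1}\eta^{L-1}(\eta\Lambda^{-s})^{1/L},\qquad s=\beta/d,\quad \eta=\varepsilon/(1+\sqrt{1-\varepsilon^2}).$$

For $\Lambda$ between a constant and a power of $n$, a weighted mean attains this bound up to a constant when $\beta\le1$ and $\varepsilon=n^{-\gamma}$, and up to a power of $\log n$ for every $\beta$ when $\varepsilon$ is fixed. The minimax risk for the population mean follows with the same precision. In the first case it beats the product rate $\varepsilon n^{-s}$ whenever that rate is slower than $n^{-1/2}$, and every rate-optimal estimator must then allow a single response a polynomially inflated influence.

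**Key Words:** Bias reduction, calibration, design bias, Horvitz-Thompson estimator, influence, minimax risk, post-stratification.

## 1 Introduction

How large must weights be allowed to become before a bias goes away? Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample with design density $f$ on $\mathbb R^d$ and regression function $m$, and consider the target

$$\theta=\int q(x)m(x)\,dx, \tag{1}$$

where $q$ is known and vanishes outside a cube of side $h$. If $h=1$ and $q$ is the covariate density of a population, $\theta$ is the population mean. If $q$ is the equivalent kernel of a local polynomial fit with bandwidth $h$, then $\theta$ is the value of that fit under an ideal uniform design. We call $ET-\theta$ the *design bias* of an estimator $T$. The customary estimators are weighted means

$$T=\sum_{i=1}^n w_iY_i,\qquad w_i=w_i(X_1,\dots,X_n). \tag{2}$$

If $f$ is known, the weights $q(X_i)/(nf(X_i))$ of Horvitz & Thompson (1952) have no design bias.

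Einbeck & Augustin (2005) showed that the factor $1/f$ plays the same role in local fitting. They also observed that its success depends heavily on how accurately $f$ is known. Recalling the elephants of Basu (1971), they suggested a general dilemma: weights that minimize bias make the estimate sensitive to rare observations. Their argument concerns particular weights in sparse regions. It leaves open whether a better estimator could escape the dilemma, and how the accuracy of the density enters.

We study both questions under the assumption

$$|f-f_0|\le\varepsilon f_0, \tag{3}$$

where $f_0$ is a known working density. It may come from a sampling plan or from any estimator applied to independent data. No smoothness of $f$ or $f_0$ is required. The dilemma turns out to hold for all estimators, linear or not, even when there is no sparse region.

Several reference points are available. Without smoothness of $m$, knowledge of $f$ is indispensable (Robins & Ritov, 1997). For $\beta$-Hölder $m$, Holzmann & Meister (2024) obtain the error $n^{-1/2}+n^{-s}$, where $s=\beta/d$, without smoothness of $f$. They note that the lower bound for fixed designs does not carry over to random ones. Doubly robust methods multiply the errors of the two nuisance functions. Such products are optimal if nothing but error bounds is known (Jin & Syrgkanis, 2024; see Bonvini, Kennedy, Dukes & Balakrishnan, 2024, who also study a different model with partial smoothness). Under (3), the natural *product rate* is $\varepsilon n^{-s}$.

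The closest earlier work is the theory of higher-order influence functions (Robins et al., 2009, 2017). In the present setting, its second-order estimator with $k\ge n$ basis functions has variance $k/n^2$ and truncation bias $\varepsilon k^{-s}$, besides a higher-order remainder. This corresponds to the first branch, $L=1$, of our bound. Rough designs have recently been studied for other targets. Aronow & Lopatto (2026) determine the minimax risk for the error variance up to a factor $e^{C\sqrt{\log n}}$, and Hou & Li (2026) treat pointwise treatment effects. Lower bounds on bias-variance trade-offs in other models are due to Low (1995) and Derumigny & Schmidt-Hieber (2023). To our knowledge, the branches $L\ge2$, their validity under a bound on influence, and the sharp constant in the exponent for fixed $\varepsilon$ are new.

Section 2 states the lower and upper bounds. Section 3 compares weighting schemes and derives the minimax risk, and Section 4 interprets the construction in terms of sampling theory. Section 5 concludes. The assumptions and all proofs are in the appendices.

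## 2 Properties of estimators with limited weights

The model is specified in Appendix A. In brief, $|Y_i|\le1$, $m$ lies in a $\beta$-Hölder ball, $f$ satisfies (3) with $\varepsilon\le\varepsilon_0<1$, and $f_0$ is bounded above and below on the support cube of $q$. Let $N=nh^d$ be the effective sample size. With suprema over the model, put

$$\operatorname{Bias}(T)=\sup|ET-\theta|,\qquad V(T)=N\sup\operatorname{Var}(T).$$

Let $I(T)$ be $N/2$ times the largest change in $T$ that can be produced by altering one response. For a weighted mean, $I(T)$ is the largest possible value of $N|w_i|$. Both $V$ and $I$ are of order one for the Horvitz-Thompson weights based on $f_0$.

### 2.1 A lower bound for the design bias

Let $\eta=\varepsilon/(1+\sqrt{1-\varepsilon^2})$, so that $\varepsilon/2\le\eta\le\varepsilon$, and define

$$b(\Lambda)=n^{-s}\max_{L=1,2,\dots}\eta^{L-1}\bigl(\eta\Lambda^{-s}\bigr)^{1/L}. \tag{4}$$

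**Theorem 1.** *Under assumptions (i) to (iv), for every $\Lambda\ge1$, every estimator $T$ with $V(T)\le\Lambda$ or $I(T)\le\Lambda$ satisfies*

$$\operatorname{Bias}(T)\ge c\,b(\Lambda).$$

Either constraint alone suffices, and $T$ may depend on the responses in any way. The bound therefore applies also to trimmed and robustified estimators, and to those that estimate $f$ from the sample.

### 2.2 Weights that attain the bound

Let $r$ be the dimension of the space of polynomials in $d$ variables of degree less than $\beta$, and put

$$D=1+\frac{\log n}{\log(1/\varepsilon)}.$$

**Theorem 2.** *Under assumptions (i) to (v), there is a constant $\Lambda_0$ such that for $\Lambda\ge\Lambda_0$ some weighted mean (2) satisfies $V(T)\le\Lambda$, $I(T)\le\Lambda$ and*

$$\operatorname{Bias}(T)\le CD^{C}\varepsilon^{1-r}\,b(\Lambda).$$

*The factor $\varepsilon^{1-r}$ equals one if $\beta\le1$. It can be omitted for every $\beta$ if $\varepsilon\Lambda^s\le1$.*

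### 2.3 Behavior of the bound

With $\xi=s\log\Lambda/\log(1/\eta)$ we can write

$$b(\Lambda)=n^{-s}\eta^{y_1},\qquad y_1=\min_{L\ge1}\Bigl\{L-1+\frac{1+\xi}{L}\Bigr\}. \tag{5}$$

The minimum is attained at $L$ when $L(L-1)\le1+\xi\le L(L+1)$, and $y_1=2\sqrt\xi+O(1)$.

Suppose first that $\beta\le1$ and $\varepsilon=n^{-\gamma}$ with $\gamma>0$. Then $D$ is constant, and the two theorems agree up to a constant factor. Limiting the variance and limiting the influence lead to the same order of bias. The first three of the infinitely many branches are as follows.

| Permitted inflation | Order of the smallest worst-case bias |
|---|---|
| $\Lambda_0^s\le\Lambda^s\le\varepsilon^{-1}$ | $\varepsilon\,n^{-s}\Lambda^{-s}$ |
| $\varepsilon^{-1}\le\Lambda^s\le\varepsilon^{-5}$ | $\varepsilon^{3/2}n^{-s}\Lambda^{-s/2}$ |
| $\varepsilon^{-5}\le\Lambda^s\le\varepsilon^{-11}$ | $\varepsilon^{7/3}n^{-s}\Lambda^{-s/3}$ |

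Suppose next that $\varepsilon$ is fixed, as when one only knows that $1/2\le f\le3/2$ on the unit cube. For every $\beta>0$, and $\Lambda$ as in Theorem 2, the smallest worst-case bias is

$$n^{-s}\exp\Bigl(-2\sqrt{s\log(1/\eta)\log\Lambda}\Bigr) \tag{6}$$

up to a power of $\log n$. Polynomially large weights then reduce the bias by more than every power of $\log n$, but by less than every power of $n$.

## 3 Discussion of weighting schemes

In this section $h=1$, which covers population means and means over fixed domains.

### 3.1 Moderate weights and nonnegative weights

Since $b(1)=\eta n^{-s}$, Theorem 1 shows that weights of the usual size cannot improve on the product rate. Large weights do not help either, unless some of them are negative.

**Proposition 1.** *Under assumptions (i) to (iv) with $h=1$, every weighted mean (2) with nonnegative weights, of whatever size, satisfies $\operatorname{Bias}(T)\ge c\,\varepsilon n^{-s}$.*

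This includes post-stratification and weighting by the inverse of any positive density estimate computed from the predictors.

### 3.2 The best amount of inflation

Balancing bias against variance tells us how large the weights should be. Let

$$\mathcal R_n=\inf_T\sup\{E(T-\theta)^2\}^{1/2},$$

where the infimum is over all estimators.

**Proposition 2.** *Assume (i) to (iv) with $h=1$.*

*(a) Let $\varepsilon=n^{-\gamma}$ with $\gamma>0$. If $s+\gamma\ge1/2$, then $\mathcal R_n\asymp n^{-1/2}$. If $s+\gamma<1/2$ and $\beta\le1$, then $\mathcal R_n\asymp n^{-\rho}$, where*

$$\rho=\min_{L\ge1}\frac{(L+1)s+(L^2-L+1)\gamma}{L+2s}\ \in\ (s+\gamma,\,1/2). \tag{7}$$

*In the latter case, every sequence of estimators with worst-case root mean squared error $O(n^{-\rho})$ satisfies $I(T)\ge c\,n^{1-2\rho}$ for some $c>0$.*

*(b) Let $\varepsilon$ be fixed and $\beta>0$ arbitrary. Then $c\,\delta_n\le\mathcal R_n\le C(\log n)^C\delta_n$, where $\delta_n=n^{-1/2}$ for $s\ge1/2$ and*

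$$\delta_n=n^{-s}\exp\Bigl(-2\sqrt{s(1-2s)\log(1/\eta)\log n}\Bigr)\qquad\text{for }s<1/2.$$

For $d\le2$, the condition $s+\gamma<1/2$ implies $\beta<1$, so part (a) covers every smoothness. As an example, take $d=1$, $\beta=1/4$ and $\gamma=1/100$. The product rate is $n^{-0.26}$. The minimax rate is about $n^{-0.306}$ and belongs to $L=3$. To reach it, a single response must be able to count about $n^{0.39}$ times as much as it does in an ordinary mean.

Part (b) shows that, for $s<1/2$, the exponent in the rate $n^{-s}$ is correct under an unknown rough design, although the rate itself can be improved.

## 4 Relation to sampling theory

### 4.1 From post-stratification to the optimal weights

We describe the idea behind Theorem 2 for $\beta\le1$ and $f_0=q=1$. With $k$ strata of known selection probability, inverse probability weighting has bias of order $\varepsilon k^{-s}$. To beat the product rate we need $k\gg n$. Nearly all strata are then empty, and their probabilities cannot be estimated individually.

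A polynomial of degree $j$ in a stratum probability can nevertheless be estimated without bias. Its leading term is visible only when $j$ further observations fall into the stratum. This has probability of order $(n/k)^j$, so the Horvitz-Thompson principle inflates the weight by $(k/n)^j$. Fine strata can therefore afford only low degrees. We use a chain of stratifications with increasing degrees. Each link compares responses with those in the next coarser stratum, so that the error of the polynomial multiplies only a local oscillation of $m$.

The ingredients have a history. The stratum corrections are calibration weights (Deville & Särndal, 1992), and unbiased estimation of their expansions follows Robins et al. (2017). Polynomial approximation paired with moment matching goes back to Lepski, Nemirovski & Spokoiny (1999). Chebyshev approximation is used for related discrete problems by Wu & Yang (2019) and Ma, Zhu, Jiao & Wainwright (2022). Contrasts that cancel local polynomials also appear in Hou & Li (2026).

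### 4.2 Where the elephants are

In Basu's fable, the dangerous weight belongs to a unit that is unlikely to be selected. Here it belongs to an unlikely *configuration*, namely a tight cluster of predictors with a few companions nearby.

Theorem 1 shows that such configurations cannot be ignored. Its proof uses regression functions whose fine oscillations cancel those of the density in the product $mf$. The target is then shifted in a way that can be detected only when $L$ predictors share a very small cell and a further one lies in the surrounding block. An estimator must either react strongly to these rare events or accept the bias.

## 5 Conclusion

The dilemma described by Einbeck & Augustin (2005) holds for every estimator in our model once the design density is uncertain. For $\Lambda$ between a constant and a power of $n$, formula (4) gives its size up to constants for $\beta\le1$ and $\varepsilon=n^{-\gamma}$, and up to logarithms for all $\beta$ and fixed $\varepsilon$.

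Some limits should be stated. For $\beta>1$ and $\varepsilon\to0$, a gap of $\varepsilon^{1-r}$ remains beyond the first branch. Densities that vanish in the window are not treated. The weights of Theorem 2 use knowledge of $\beta$ and $\varepsilon$, and their constants are not tuned for practice. Finally, when a shrinking window is used to estimate a single value $m(x)$, the bound (4) is smaller than the smoothing bias $h^\beta$. The gains in risk concern averages such as (1).

## A Assumptions

(i) The pairs $(X_i,Y_i)$ are independent and identically distributed, with $|Y_i|\le1$.

(ii) With $p=\lceil\beta\rceil-1$, the partial derivatives of $m$ up to order $p$ are bounded by one, and those of order $p$ are Hölder continuous with exponent $\beta-p$ and constant one.

(iii) The function $q$ vanishes outside a cube $\Omega$ of side $h\le1$, and $N=nh^d\ge(\log n)^2$. Moreover $|q|\le C_0h^{-d}$, and $q\ge h^{-d}/C_0$ on a subcube $\Omega'$ of side $h/C_0$.

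(iv) The density $f$ satisfies (3) with $0<\varepsilon\le\varepsilon_0<1$, where $f_0$ is a known probability density with $1/C_0\le f_0\le C_0$ on $\Omega$.

(v) For a fixed $\kappa>0$, we have $\varepsilon\ge n^{-\kappa}$ and $\Lambda\le n^\kappa$.

The model consists of all distributions satisfying these conditions for the given $f_0$ and $\varepsilon$. All statements hold for $n\ge n_0$. The positive constants $c,C,\Lambda_0,n_0$ depend only on $d,\beta,C_0,\varepsilon_0,\kappa$, and in Proposition 2 also on $\gamma$ or on the fixed $\varepsilon$. The values of $c$ and $C$ may change from line to line.

## B Proof of Theorem 1

**Scales.** Let $L$ be the smallest minimizer in (5). If $L\ge2$, then $1+\xi>L(L-1)\ge L$. Thus $\xi\ge L-1$ in all cases, and

$$\lambda^\circ:=c_1\bigl(\eta^{-(L-1)/s}/\Lambda\bigr)^{1/L}\le c_1,$$

where $c_1\in(0,1)$ will be chosen small. Partition $\Omega'$ dyadically into cubes of volume $v$ such that $\lambda=nv\in[2^{-d}\lambda^\circ,\lambda^\circ]$. Group the cubes into pairs $Q\cup Q'$, called *blocks*. There are at most $N/\lambda$ blocks.

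Divide both $Q$ and $Q'$ into $M=\lfloor\varepsilon^{-1/\beta}\rfloor^d$ congruent subcubes. Match each subcube $F\subset Q$ with its own subcube $F'\subset Q'$, and call $F\cup F'$ a *cell*. We have $c\eta^{-1/s}\le M\le\varepsilon^{-1/s}$.

Fix a smooth function $g:\mathbb R^d\to[0,1]$ that is positive exactly on the open unit cube. Fix also a smooth $\psi:\mathbb R^d\to[0,1]$ with compact support in that cube, equal to one on some ball, and with $\int\psi\le C_0^{-2}$. We use the same letter $g$ for the copy rescaled to $Q$. Let $\psi_F$ be the rescaled copy of $\psi$ on $F$, a constant on $F'$, and zero elsewhere. Choose the constant so that $\int\psi_Ff_0=0$. It lies in $[-1,0]$.

A block has parameters $\sigma\in\{-1,1\}$ and $t_F\in[-1,1]$, one for each cell. On the block, put

$$\varphi=1-\varepsilon\sum_Ft_F\psi_F,\qquad f=f_0\varphi,\qquad m=\sigma Ag/\varphi,\qquad A=c_2v^s.$$

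Outside the blocks, let $f=f_0$ and $m=0$. The responses take the values $\pm1$. Then $f$ satisfies (3) and gives each block the same probability as $f_0$ does.

To check (ii), write $m=\sigma Ag+\sigma Ag(1/\varphi-1)$. Both summands are smooth. Their derivatives of order $i\le p+1$ are bounded by $CAv^{-i/d}$ and $CA\varepsilon(v/M)^{-i/d}$, respectively. Since $A=c_2v^s$ and $A\varepsilon\le c_2(v/M)^s$, a small $c_2$ ensures (ii), $A\le 1$ and $|m|\le1/2$.

**Two priors.** For $i$ uniform on $\{0,\dots,L-1\}$, let $\mu_+$ be the law of $\cos(2i\pi/L)$ and $\mu_-$ the law of $\cos((2i+1)\pi/L)$. The $l$-th Chebyshev polynomial has $\mu_\pm$-mean $(\pm1)^{l/L}$ if $L$ divides $l$, and zero otherwise. Hence the moments of $\mu_+$ and $\mu_-$ agree up to order $L-1$. The Poisson kernel expansion

$$\frac1{1-\varepsilon\cos a}=\frac1{\sqrt{1-\varepsilon^2}}\Bigl(1+2\sum_{l\ge1}\eta^l\cos la\Bigr)$$

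gives

$$\int\frac{(\mu_+-\mu_-)(dt)}{1-\varepsilon t}\ge4\eta^L. \tag{8}$$

It also shows that the integral remains nonnegative if $\varepsilon$ is replaced by any number in $[0,\varepsilon]$.

Define priors $\pi_\pm$ for one block as follows. Draw a fair sign $\tau$, draw the $t_F$ independently from $\mu_\tau$, and set $\sigma=\pm\tau$. Use these priors independently over the blocks. The integral of $g$ over the part of $Q$ where some $\psi_F$ equals one is at least $cv$, uniformly in $M$. Indeed, its ratio to $v$ is positive for each $M$ and has a positive limit. By (8) and (iii),

$$E_{\pi_+}\theta-E_{\pi_-}\theta\ge c_3A\eta^L, \tag{9}$$

where $c_3$ does not depend on $c_1$.

**Likelihoods.** Let $P_0$ be the law of the sample with $f=f_0$ and $m=0$. For parameters $\omega=(\omega_k)$, with $k$ indexing the blocks, the likelihood ratio with respect to $P_0$ is $\prod_k\ell_k$, where

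$$\ell_k=\prod_{X_i\in\text{block }k}\bigl(\varphi(X_i)+\sigma AY_ig(X_i)\bigr).$$

Let $n_k$ be the number of observations in block $k$. Then $\ell_k\ge((1-\varepsilon_0)/2)^{n_k}$. Expanding the product gives

$$\Delta_k:=E_{\pi_+}\ell_k-E_{\pi_-}\ell_k=\sum_{|S|\text{ odd}}\ \prod_{i\in S}\bigl(AY_ig(X_i)\bigr)\ (E_{\mu_+}-E_{\mu_-})\prod_{i\notin S}\varphi(X_i), \tag{10}$$

where all indices refer to observations in the block.

Expand the last product in powers of $\varepsilon$. By moment matching, a term survives only if it contains at least $L$ factors $\varepsilon t_F\psi_F$ from one cell. The set $S$ requires one further observation. Therefore

$$|\Delta_k|\le2\cdot3^{n_k}A\varepsilon^L\,1_{\mathcal E_k},$$

where $\mathcal E_k$ is the event that $n_k\ge L+1$ and some cell of the block holds at least $L$ observations. We have

$$P_0(n_k=i)\le\frac{(2C_0\lambda)^i}{i!},\qquad P_0(\mathcal E_k\mid n_k=i)\le2^i\Bigl(\frac{C_0^2}{M}\Bigr)^{L-1}1_{\{i\ge L+1\}}.$$

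For each fixed $a\ge1$, it follows that

$$E_0(a^{n_k}1_{\mathcal E_k})\le \frac{C^L}{L!}\lambda^{L+1}\eta^{(L-1)/s}\le\frac{C^L}{L!}\,\frac{c_1\lambda}{\Lambda}.$$

Sum over the blocks, use $\varepsilon\le2\eta$, and note that $L!$ absorbs every factor $C^L$. Uniformly in $\omega$,

$$\sum_kE_0\frac{\Delta_k^2}{\ell_k}\le Cc_1\frac N\Lambda(A\eta^L)^2,\qquad \sum_kE_0(n_k|\Delta_k|)\le Cc_1\frac N\Lambda A\eta^L, \tag{11}$$

with $C$ independent of $c_1$.

Let $\Phi(a)$ be the mean of $T$ when the block parameters are independent with law $a\pi_++(1-a)\pi_-$. Differentiating the product likelihood shows that $\Phi'(a)$ is the prior mean of

$$\sum_kE_\omega(TS_k),\qquad S_k=\Delta_k/\ell_k. \tag{12}$$

We bound (12) for each fixed $\omega$.

**Bounded variance.** Condition on the block membership of all observations, whose law does not depend on $\omega$. The $S_k$ are then independent under $P_\omega$, and they are centered by (10). Moreover $E_\omega S_k^2=E_0(\Delta_k^2/\ell_k)$. If $V(T)\le\Lambda$, the Cauchy-Schwarz inequality and (11) bound the absolute value of (12) by $C\sqrt{c_1}A\eta^L$.

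**Bounded influence.** Let $T_k$ be the value of $T$ after all responses in block $k$ have been set to one. Each term of (10) averages to zero over these responses, so $E_\omega(T_kS_k)=0$. If $I(T)\le\Lambda$, then $|T-T_k|\le2n_k\Lambda/N$. By (11), the absolute value of (12) is at most $Cc_1A\eta^L$.

In either case, a small $c_1$ gives $|\Phi(1)-\Phi(0)|\le c_3A\eta^L/2$. Comparison with (9) yields

$$\operatorname{Bias}(T)\ge c_3A\eta^L/4\ge c\,n^{-s}\eta^{L-(L-1)/L}\Lambda^{-s/L}=c\,b(\Lambda).\qquad\square$$

## C Proof of Theorem 2

It suffices to obtain $V(T),I(T)\le C\Lambda$ for all $1\le\Lambda\le n^\kappa$. We can then replace $\Lambda$ by $\Lambda/C$, since $b(\Lambda/C)\le C^sb(\Lambda)$.

We use the Efron-Stein inequality in the following form (Boucheron, Lugosi & Massart, 2013, Theorem 3.1). If $Z$ is a function of independent variables and $Z_{(a)}$ is a function of all but the $a$-th, then $\operatorname{Var}Z\le\sum_aE(Z-Z_{(a)})^2$.

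**Step 1: Choice of the order.** Put

$$y=\min\Bigl\{1+\xi,\ \min_{j\ge1}\Bigl(j+\frac{\xi+r}{j+r}\Bigr)\Bigr\},\qquad J=\lceil y\rceil.$$

Taking $L=j+r$ in (5) shows that $y\ge y_1-(r-1)$. If $\varepsilon\Lambda^s\le1$, then $\xi\le1$ and $y=y_1=1+\xi$. It is therefore enough to achieve the bias $CD^Cn^{-s}\eta^y$.

For every $j\ge1$,

$$j(y-j)_++r(y-j-1)_+\le\xi. \tag{13}$$

For $y\ge j+1$, this is the $j$-th constraint in the definition of $y$. For $j<y<j+1$, it follows from $y\le1+\xi$ if $j=1$, and from $y-j\le(\xi-j+1)/(j-1+r)$ if $j\ge2$.

We also have $1\le y\le2\sqrt\xi+2$ and $\log\Lambda\ge c\xi$. Consequently

$$J\le C\sqrt D\le C\sqrt{\log n},\qquad (C'J)^{C'J}\le C\Lambda\quad\text{for each fixed }C'. \tag{14}$$

**Step 2: Thinning.** Extend the sample to an infinite sequence. Use consecutive observations to fill $K=J+r+1$ folds whose sizes are independent Poisson variables with mean $n'=n/(2K)$. Step 7 removes this device.

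Let $\mathcal U$ be the coarsest dyadic partition of $\Omega$ whose cubes satisfy $\lambda_0:=n|U|\le c_0$, for a small constant $c_0<1$. From each fold, retain only the first observation in each $U\in\mathcal U$, if there is one. Call a pair consisting of a fold and a cube a *slot*. The contents of the slots are independent.

Put $\chi(t)=(1-e^{-t})/t$. On $U$, the retained predictors of one fold have intensity $n'f\chi(n'\int_Uf)$. Write this as $\nu\varphi$, where

$$\nu=n'f_0\,\chi\Bigl(n'\int_Uf_0\Bigr)\ge\frac{n}{CJ}$$

is known. Since $|(\log\chi)'|\le1/2$, the function $u=\varphi-1$ satisfies

$$|u|\le\tilde\varepsilon:=\varepsilon(1+C_0c_0/J).$$

Choose $c_0$ so that $\varepsilon_0(1+C_0c_0)<1$ and $C_0c_0\le1$. Define $\tilde\eta$ from $\tilde\varepsilon$ as $\eta$ is defined from $\varepsilon$. Then $\tilde\eta\le\eta(1+C/J)$, so $\tilde\eta^j\le C\eta^j$ for $j\le J+1$.

**Step 3: A chain of calibrations.** Let $R=(C_1J)^{C_1}$, where $C_1\ge1$ will be chosen large. For $j\le J$, let $\mathcal P_j$ be the finest dyadic partition of $\Omega$ whose cubes satisfy

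$$\lambda_j:=n|E|\ge\min\{\lambda_0,\ R\eta^{(y-j)/s}\}.$$

These partitions become coarser with $j$, and $\mathcal P_J=\mathcal U$. Let $\mathcal P_{J+1}$ be the finest dyadic partition with $\lambda_{J+1}:=n|E|\ge(\log n)^2$. Since $\eta(\log n)^{2s}\le CD^{2s}$, we have

$$\eta^j\lambda_j^s\le CD^C\eta^y\qquad(1\le j\le J+1). \tag{15}$$

Write $\langle\cdot\rangle_E$ for the Lebesgue average over a cube $E$. Let $e=e_E$ be the vector of $r$ polynomials of degree at most $p$ obtained by rescaling a fixed orthonormal basis from the unit cube. Thus $\langle ee^T\rangle_E$ is the identity matrix $\mathrm{Id}$, and $|e|\le C$ on $E$. On $E\in\mathcal P_j$, define

$$G_E=\langle ee^T\varphi\rangle_E,\qquad P_jm=e^TG_E^{-1}\langle em\varphi\rangle_E,\qquad a_j=-e^TG_E^{-1}\langle equ\rangle_E.$$

The eigenvalues of $G_E$ lie in $[1-\tilde\varepsilon,1+\tilde\varepsilon]$. Hence $|a_j|\le C\eta h^{-d}$, and Taylor's theorem gives $|m-P_jm|\le C(\lambda_j/n)^s$.

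Put $\theta_j=\int(q+a_j)\varphi m$. By construction, $(q+a_j)\varphi-q$ is bounded by $C\eta h^{-d}$ and is orthogonal to the piecewise polynomials of degree at most $p$ on $\mathcal P_j$. Therefore

$$|\theta_1-\theta|\le C\eta(\lambda_1/n)^s. \tag{16}$$

The same orthogonality allows us to replace $m$ by $m-P_{j+1}m$ in $\theta_j-\theta_{j+1}$. Since $\int a_{j+1}\varphi(m-P_{j+1}m)=0$,

$$\theta_j-\theta_{j+1}=\int a_j\varphi\,(m-P_{j+1}m). \tag{17}$$

**Step 4: Polynomial approximation.** Let $E\in\mathcal P_j$ lie in $E'\in\mathcal P_{j+1}$, and fix $x\in E$. We approximate $a_j(x)/\det G_{E'}$ by the classical method of summing a power series after a conformal substitution. Replacing $u$ by $\zeta u$ gives the rational function

$$F(\zeta)=-\frac{\zeta\,e_E(x)^T(\mathrm{Id}+\zeta U_E)^{-1}\langle e_Equ\rangle_E}{\det(\mathrm{Id}+\zeta U_{E'})},\qquad U_E=G_E-\mathrm{Id},$$

with expansion $\sum_iF_i\zeta^i$ at zero. Substitute

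$$\zeta(z)=\frac{2z}{\tilde\varepsilon(1+z^2)},\qquad\text{so that }\zeta(\tilde\eta)=1.$$

Every eigenvalue of $U_E$ or $U_{E'}$ has the form $\tilde\varepsilon t$ with $t\in[-1,1]$. For $|z|<1$,

$$1+\zeta(z)\tilde\varepsilon t=\frac{1+2tz+z^2}{1+z^2},\qquad|1+2tz+z^2|\ge(1-|z|)^2.$$

Thus $F(\zeta(z))$ is analytic in the unit disc and bounded by $Ch^{-d}(1-|z|)^{-2r-2}$. By Cauchy's estimate on $|z|=l/(l+1)$, its $l$-th Taylor coefficient is at most $Ch^{-d}(l+1)^{2r+2}$ in absolute value. Let $H_j(x)$ be its Taylor polynomial of degree $j$, evaluated at $z=\tilde\eta$. Then

$$|H_j-a_j/\det G_{E'}|\le CJ^Ch^{-d}\eta^{j+1}. \tag{18}$$

We need the algebraic form of $H_j$. It equals $\sum_{i\le j}c_{ij}F_i$, where $c_{ij}$ is the degree-$j$ Taylor polynomial of $\zeta(z)^i$ at $z=\tilde\eta$. These numbers are known, and

$$|c_{ij}|\le\Bigl(\frac{2\tilde\eta}{\tilde\varepsilon(1-\tilde\eta^2)}\Bigr)^i\le C^i.$$

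Furthermore, $h^dF_i$ is $e_E(x)^T$ times the homogeneous part of degree $i$ of a fixed rational map, analytic at zero, in the entries of $U_E$, $U_{E'}$ and $h^d\langle e_Equ\rangle_E$. The absolute values of its coefficients therefore sum to at most $C^i$. Each entry is a bounded known constant plus an average $\langle g\varphi\rangle$ over $E$ or $E'$, with $g$ bounded and known.

Now define

$$A_j=\sum_{E\in\mathcal P_j}\int_EH_j\varphi\,\Bigl[\det(G_{E'})\,m-e_{E'}^T\operatorname{adj}(G_{E'})\langle e_{E'}m\varphi\rangle_{E'}\Bigr].$$

The bracket equals $\det(G_{E'})(m-P_{j+1}m)$. By (17) and (18),

$$|A_j-(\theta_j-\theta_{j+1})|\le CJ^C\eta^{j+1}(\lambda_{j+1}/n)^s. \tag{19}$$

The contribution of $E$ to $A_j$ is $|E|h^{-d}$ times a linear combination of monomials, with known coefficients whose absolute values sum to at most $C^j$. Each monomial has the following properties.

- It has at most $j+r+1$ factors, each of the form $\langle g\varphi\rangle$ or $\langle gm\varphi\rangle$ over $E$ or $E'$, with known $|g|\le1$.
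- Exactly one factor contains $m$.
- At least one and at most $j+1$ factors are designated averages over $E$. The others are averages over $E'$.

**Step 5: Estimating $A_j$.** Assign different folds to the factors of each monomial. Estimate $\langle g\varphi\rangle_B$, for $B=E$ or $E'$, by

$$\frac1{|B|}\sum\frac{g(X_i)}{\nu(X_i)},$$

summing over the retained observations of that fold in $B$. Insert $Y_i$ in the factor containing $m$. This gives an unbiased estimator $\hat A_j$ that is linear in the responses.

Let $Z_B$ be the displayed sum with $g=1$. It dominates the absolute value of the estimated factor, and $EZ_B\le2$. Because of the thinning, we have the deterministic bound

$$Z_B\le\frac{CJ}{\min(1,n|B|)}.$$

A single observation contributes at most $CJ/(n|B|)$ to $Z_B$.

Multiply out all sums in $\hat A_j$. For a slot $a$, let $\Gamma_a$ be the total absolute value of the terms that involve its observation, with responses replaced by one. We claim that

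$$\Gamma_a\le W_j:=\frac{(CJ)^{Cj}}{N}\,\lambda_j^{-j}\min(1,\lambda_{j+1})^{-r}. \tag{20}$$

Suppose first that the observation enters through an average over $E$. Only one cube $E$ is involved, and the contribution of the observation times $|E|h^{-d}$ is at most $CJ/N$. At most $j+r$ factors remain, at most $j$ of them over $E$. This gives the bound.

Suppose instead that it enters through an average over $E'$. Keep one factor over $E$ and bound the others deterministically. The sum over $E\subset E'$ is handled by

$$\sum_{E\subset E'}|E|Z_E=|E'|Z_{E'}.$$

The contribution of the observation times $|E'|h^{-d}$ is at most $CJ/N$. Again at most $j+r$ factors remain, at most $j$ of them over $E$. This proves (20).

In particular, every weight in $\hat A_j$ is at most $W_j$ in absolute value. Each term involves at most $j+r+1$ slots, and the folds are independent, so $E\sum_a\Gamma_a\le C^j$. Emptying slot $a$ changes $\hat A_j$ by at most $\Gamma_a$. By the Efron-Stein inequality,

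$$\operatorname{Var}\hat A_j\le E\sum_a\Gamma_a^2\le C^jW_j. \tag{21}$$

**Step 6: The coarsest level.** On each $E\in\mathcal P_{J+1}$, use the last fold to form estimates $\hat G$ of $G_E$ and $\hat v$ of $\langle em\varphi\rangle_E$, as in Step 5. Choose a constant $c_4>0$ with $2c_4\le1-\tilde\varepsilon$. Let $\Psi$ apply $t\mapsto1/\max(t,c_4)$ to the eigenvalues of a symmetric matrix. This map is bounded and Lipschitz in the Frobenius norm. Put $\hat m=e^T\Psi(\hat G)\hat v$. It is linear in the responses, and $|\hat m|\le CJ$.

Each entry of $\hat G$ is a sum of independent terms bounded by $CJ/\lambda_{J+1}$, whose expected absolute values sum to at most $C$. By Bernstein's inequality and (14), the smallest eigenvalue of $\hat G$ is at least $c_4$, except with probability at most

$$C\exp(-c\lambda_{J+1}/J)\le n^{-s}.$$

When this holds, the fit reproduces polynomials of degree at most $p$. Hence

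$$|m-E\hat m|\le CJ(\lambda_{J+1}/n)^s.$$

Step 4 without the determinant gives an approximation $H_*$ of $a_{J+1}$, of degree $J$, with error at most $CJ^Ch^{-d}\eta^{J+1}$. Let $\hat A_*$ be $\int q\hat m$ plus the estimate of

$$\int(q+H_*)\varphi(m-\hat m)$$

formed as in Step 5 from the first $J+1$ folds, using the residuals $Y_i-\hat m(X_i)$. Calibration gives $\int(q+a_{J+1})\varphi\hat m=\int q\hat m$. Therefore

$$|E\hat A_*-\theta_{J+1}|=\Bigl|\int(H_*-a_{J+1})\varphi(m-E\hat m)\Bigr|\le CJ^C\eta^{J+1}(\lambda_{J+1}/n)^s. \tag{22}$$

The contribution of $E$ to $\hat A_*$ is $|E|h^{-d}$ times a polynomial in estimated averages and entries of $\Psi(\hat G)$. Its degree is at most $J+3$, and the absolute values of its coefficients sum to at most $C^J$. All arguments are bounded by $CJ$, and altering one slot changes them by at most $CJ/\lambda_{J+1}$. Altering one slot thus changes $\hat A_*$ by at most $(CJ)^{CJ}/N$. There are at most $CJN$ slots. So the weights of $\hat A_*$ and, by the Efron-Stein inequality, its variance are bounded by $(CJ)^{CJ}/N$.

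**Step 7: Assembly.** Let $T^\circ=\hat A_*+\sum_{j=1}^J\hat A_j$. By (15), (16), (19) and (22), its bias is at most $CD^Cn^{-s}\eta^y$.

If $R\eta^{(y-j)/s}\le\lambda_0$, then $j<y$, and (13) gives

$$\lambda_j^{-j}\min(1,\lambda_{j+1})^{-r}\le CR^{-j}\eta^{-\xi/s}=CR^{-j}\Lambda.$$

The constants in (20) and (21) do not depend on $C_1$. For large $C_1$, the weights and the variance of $\hat A_j$ are therefore at most $C\Lambda/(J^2N)$. For the remaining $j$, we have $\lambda_j=\lambda_0$, and they are at most $(CJ)^{CJ}/N$. By (14), this too is at most $C\Lambda/(J^2N)$, and the same holds for $\hat A_*$. Summing weights and standard deviations shows that $T^\circ$ has weights and variance bounded by $C\Lambda/N$.

Finally, replace $T^\circ$ by zero if the folds require more than $n$ observations. This has probability at most $e^{-cn}$, and $|T^\circ|\le CJ\Lambda$ always. By (v), the effect on bias and variance is negligible. Averaging over the Poisson fold sizes gives a nonrandomized estimator of the form (2). The averaging preserves the mean and increases neither the variance nor the bound on the weights. $\square$

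## D Proofs of the propositions

**Proposition 1.** We may assume that the bias is finite. Divide $\Omega'$ into an even number $K\asymp n$ of congruent cubes, with $K\ge C_2n$ for a large constant $C_2\ge4$. Let $g_k$ be the bump $g$ of Appendix B rescaled to cube $k$, and put $A=cn^{-s}$.

Draw signs $\tau_k$ uniformly subject to $\sum_k\tau_k=0$. On cube $k$, let

$$f=f_0(1+\varepsilon a_k\tau_k),\qquad m=A\tau_kg_k,\qquad a_k=\frac1{C_0\langle f_0\rangle_k}\in[C_0^{-2},1].$$

Elsewhere take $f=f_0$ and $m=0$. These distributions belong to the model, and the prior mean of $\theta$ is zero.

Given the predictors, with counts $n_k$, the posterior of the signs is proportional to $\exp(\sum_kz_k\tau_k)$, where $z_k=n_k\operatorname{artanh}(\varepsilon a_k)$. The empty cubes are exchangeable, so their signs have a common posterior mean $-\mu$. Exchanging $\tau_k$ with the sign $\tau_l$ of an empty cube gives, under the posterior,

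$$E\tau_k=-\mu+2P(\tau_k\ne\tau_l)\tanh z_k.$$

Summing over $k$ yields $K\mu\le2\sum_kz_k\le C\varepsilon n$.

Now let cube $k$ be occupied. At least $K/2-n$ empty cubes have the opposite sign, so $P(\tau_k\ne\tau_l)\ge1/4$. Also $\tanh z_k\ge\varepsilon a_k$. For large $C_2$, the posterior mean of $\tau_k$ is thus at least $c\varepsilon$.

As the weights are nonnegative, averaging over the prior gives

$$\operatorname{Bias}(T)\ge ET\ge c\varepsilon\,E\sum_iw_i\,A\sum_kg_k(X_i).$$

The last expectation is an average of means of $T$ under the admissible regression function $A\sum_kg_k$, whose target is at least $cA$. It is therefore at least $cA-\operatorname{Bias}(T)$. Rearranging gives $\operatorname{Bias}(T)\ge c\varepsilon n^{-s}$. $\square$

**Proposition 2.** The bound $\mathcal R_n\ge cn^{-1/2}$ follows from the usual two-point argument, with $f=f_0$, responses $\pm1$, and $m$ equal to $\pm cn^{-1/2}$ times a fixed bump in $\Omega'$. Theorem 2 with $\Lambda=\Lambda_0$ settles the cases $s+\gamma\ge1/2$ in (a) and $s\ge1/2$ in (b).

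In the other cases, it suffices to find $\delta\le1$ with $n\delta^2\to\infty$ and $b(n\delta^2)\asymp\delta$. Indeed, every estimator either has worst-case variance above $\delta^2$ or, by Theorem 1, has bias at least $c\delta$. Theorem 2 with $\Lambda=n\delta^2$ supplies the upper bound.

For (a), let $\rho_L$ be the $L$-th fraction in (7). We have $\rho_1<1/2$ and

$$\rho_L-(s+\gamma)=\frac{s(1-2s-2\gamma)+(L-1)^2\gamma}{L+2s}>0.$$

Since $\rho_L\to\infty$, the minimum is attained at some $L_*$, and $\rho\in(s+\gamma,1/2)$. Take $\delta=n^{-\rho}$. With $\eta$ replaced by $\varepsilon$, the $L$-th term of $b(n\delta^2)$ equals

$$\delta\,n^{-(L+2s)(\rho_L-\rho)/L}.$$

As $\varepsilon/2\le\eta\le\varepsilon$, this gives $b(n\delta^2)\asymp\delta$. The term $L_*$ also shows that

$$b(\Lambda)\ge c\,\delta\,(n\delta^2/\Lambda)^{s/L_*}\qquad(\Lambda\ge1).$$

Theorem 1 with $\Lambda=\max\{1,I(T)\}$ now gives the statement on influence.

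For (b), take $\delta=\delta_n$. Then

$$\sqrt{\log(n\delta^2)}=\sqrt{(1-2s)\log n}+O(1).$$

Together with $y_1=2\sqrt\xi+O(1)$, this gives $b(n\delta^2)\asymp\delta$. $\square$
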